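\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\sD}{\mathscr{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Nf}{N_{\mathrm{fix}}}
\newcommand{\Nm}{N_{\mathrm{mov}}}
\newcommand{\Na}{N_{\mathrm{any}}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}

\title{One Projection for All Risk Parameters: Optimal Value-Equivalent
Representations in Distributional Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

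\begin{document}
\maketitle

\begin{abstract}
Liang and Luo showed that a return distribution can be projected onto two atoms without changing its entropic risk measure (EntRM) at one prescribed risk parameter. We ask how many atoms preserve the EntRM of returns in $[0,H]$, to accuracy $\eps$, at all parameters $|\beta|\le B$ at once. We determine this number up to universal constants in every regime of $\eps$, $B$ and $H$.

The optimum is attained by a linear projection onto a fixed grid, built from exponential B-splines. It shifts the EntRM by a known offset, which is the same for all distributions and so does not affect greedy decisions. In the main regime it uses $(\frac{2}{\pi}+o(1))\sqrt{BH\log(1/(B\eps))}$ atoms. We prove that no continuous representation of any kind has fewer coordinates, including the constant $2/\pi$.

By comparison, the usual categorical representation needs $\Omega(H\sqrt{B/\eps})$ atoms and the quantile representation needs $\Omega(e^{BH/4})$. Moments, or values stored on a fixed grid of risk parameters, need $\tilde\Omega(BH)$ coordinates. We also show that the new representation can be used inside dynamic programming and optimistic learning.
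\end{abstract}

\section{Introduction}
Risk-neutral reinforcement learning (RL) judges a policy by its mean return. When rare outcomes matter, the mean is replaced by a risk measure. The entropic risk measure (EntRM) is the classical choice \citep{howard}, because it admits dynamic programming and its parameter $\beta$ ranges from extreme caution to extreme risk seeking.

Distributional RL (DRL) suits this setting, since one return distribution determines the risk at every $\beta$ \citep{bdm,book}. However, exact return distributions can have exponentially many atoms and must be compressed. \citet{ll} introduced a \emph{value-equivalent Bernoulli projection}, which keeps two atoms and preserves the EntRM exactly. Its weights depend on $\beta$, and its output carries no information beyond the one value it preserves.

One value is often not enough. The user may not have settled on $\beta$. The entropic value at risk is a supremum over $\beta$ \citep{evar}, and planning methods for it and for related tail criteria sweep a range of parameters \citep{hau,front}. Every monotone statistic that is additive over independent sums is a mixture of EntRMs \citep{mu}. This leads to the following question:
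\begin{center}
\textit{Two atoms preserve one risk parameter. How many atoms preserve all of them?}
\end{center}
We answer it with matching upper and lower bounds. The construction rests on the observation that dynamic programming only compares values. A projection may therefore change the EntRM, provided that the change is known and common to all distributions. Adding independent noise has this property. With well-chosen noise, the result can be placed on a coarse grid at an exponentially small cost.

\subsection{Related Work}
The categorical and quantile projections are usually analyzed in the Cram\'er and Wasserstein distances \citep{bdm,rowland18,dabney}. \citet{marthe} convert such bounds into errors of order $1/n$ for expected utilities with $n$ atoms. For exponential utility their constant is exponential in the range of the return. Other methods propagate Bellman-closed statistics \citep{rowland19}, such as moments \citep{bringas} or characteristic functions \citep{farahmand,cai}. Their guarantees are in metrics that do not give sharp control of the EntRM, which can be decided by events of probability $e^{-|\beta|H}$. Smoothing targets before binning is used in deep learning \citep{imani,farebrother}, with a different purpose.

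Approximation theory offers several related rates. Polynomials of degree $\cO(\sqrt{b\log(1/\delta)}+\log(1/\delta))$ approximate $e^{-x}$ on $[0,b]$ with \emph{additive} error $\delta$ \citep{sv}. We need \emph{relative} error, for which that result gives a degree of order at least $BH$. \citet{koyama} approximates Laplace transforms by short exponential sums, also in absolute error. \citet{ma} study finite Gaussian mixtures in $f$-divergences, with lower bounds from the conditioning of Toeplitz matrices. Square-root savings from the convexity of log-partition functions appear in the cooling schedules of \citet{svv}.

Our tools have classical sources. Exponential B-splines and their exact reproduction of exponentials are standard \citep{unser,dragotti}. \citet{uriguen} study approximate reproduction through Poisson summation, and dithering uses noise to make quantization error independent of the input \citep{dither}. Our product estimate is in the spirit of \citet{newman}, and the Borsuk--Ulam argument follows \citet{devore}. The new ingredients are the placement of the spline nodes and the hard families that prove it optimal. To our knowledge, the optimal size of a representation for a range of risk parameters was not known.

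\subsection{Contributions}
\begin{enumerate}
\item We determine the size of value-equivalent representations up to universal constants in all regimes (Theorem~\ref{thm:main}), and with the exact constant in the main regime (Theorem~\ref{thm:sharp}). The lower bound covers every continuous representation.
\item We construct an optimal linear projection onto fixed atoms. The Bernoulli projection and the categorical projection are second-order members of the same family.
\item We use the projection for planning and optimistic learning, with guarantees for all $|\beta|\le B$ simultaneously (Theorems~\ref{thm:dp} and~\ref{thm:regret}).
\item We prove that three standard representations are far from optimal (Proposition~\ref{prop:sep}). In particular, a distribution can be almost quadratically smaller than any table of values at fixed risk parameters.
\end{enumerate}

\begin{table}[h]
\centering
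\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|}
\hline Representation & Size\\ \hline
Equally weighted atoms (quantile) & $\Omega(e^{BH/4})$\\
Fixed atoms without offset (categorical) & $\Omega(H\sqrt{B/\eps})$\\
Bellman-closed linear statistics & $\Omega(BH/\log^2(BH))$\\ \hline
Spline projection, fixed atoms & $(2/\pi+o(1))\sqrt{BH\lambda}$\\
Moving atoms (two numbers per atom) & $(1/\pi+o(1))\sqrt{BH\lambda}$\\ \hline
Lower bound, any continuous representation & $(2/\pi-o(1))\sqrt{BH\lambda}$\\ \hline
\end{tabular}
\caption{Atoms or coordinates needed for accuracy $\eps$ at all $|\beta|\le B$, where $\lambda=\log(e/(B\eps))$ and $1\ll\lambda\ll BH$. All rows are proved below.}
\end{table}

\section{Preliminaries}
\subsection{Notations}
We write $\sD(0,H)$ for the distributions on $[0,H]$ with the weak topology, and $\delta_x$ for a Dirac measure. Distributions are identified with their CDFs, and $\norm{F-G}_\infty$ is the distance between CDFs. For a matrix, $\norm{\cdot}_\infty$ is the largest absolute row sum. The symbols $\lesssim$, $\asymp$, $\cO$ and $\Omega$ hide universal constants. Appendix~\ref{app:not} lists the main symbols.

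\subsection{Episodic MDP}
An episodic MDP has $S$ states, $A$ actions, horizon $H$, transition kernels $P_h$ and known rewards $r_h(s,a)\in[0,1]$. For a family of distributions $\nu=(\nu(s))_s$, the distributional Bellman operator is
\[ [\cT_h\nu](s,a)\triangleq\sum_{s'}P_h(s'|s,a)\,\nu(s')(\cdot-r_h(s,a)). \]
In statements that do not involve an MDP, $H$ is any positive real number.

\subsection{Risk Measure}
For a compactly supported distribution $F$, the exponential utility and the EntRM are
\[ E_\beta(F)\triangleq\int e^{\beta x}\,dF(x),\qquad U_\beta(F)\triangleq\frac1\beta\log E_\beta(F). \]
We let $U_0$ be the mean, so that $U_\beta(F)$ is continuous in $\beta$. The EntRM of the return of policy $\pi$ from state $s$ at step $h$ is $V^\pi_{h,\beta}(s)$, and its optimal value is $V^*_{h,\beta}(s)$.

\begin{fact}[see \citealp{ll}]\label{fct:basic}
(a) For $\beta\ne0$,
\[ U_\beta([\cT_h\nu](s,a))=r_h(s,a)+\frac1\beta\log\sum_{s'}P_h(s'|s,a)e^{\beta U_\beta(\nu(s'))}. \]
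This backup is nondecreasing in the values $U_\beta(\nu(s'))$ and commutes with adding a constant to all of them. It generates $V^\pi_{h,\beta}$ and, after maximizing over $a$, $V^*_{h,\beta}$.\\
(b) If $F,G\in\sD(0,M)$, then $|E_\beta(F)-E_\beta(G)|\le|e^{\beta M}-1|\norm{F-G}_\infty$.
\end{fact}

\subsection{The Bernoulli Projection Revisited}
On an interval $[0,\Delta]$, the projection of \citet{ll} is the linear extension of
\begin{equation}\label{eq:ber}
\delta_x\mapsto(1-q(x))\delta_0+q(x)\delta_\Delta,\qquad q(x)=\frac{e^{\beta x}-1}{e^{\beta\Delta}-1}.
\end{equation}
It preserves $U_\beta$ for the chosen $\beta$. Its limit as $\beta\to0$ is the categorical projection.

\section{Value Equivalence over a Range of Risk Parameters}
Fix $B\in(0,\infty]$. When $B=\infty$, the range $|\beta|\le B$ means all real $\beta$.

\begin{definition}
A map $\Pi$ on distributions is \emph{$\eps$-value-equivalent with offset $\psi$} if
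\[ |U_\beta(\Pi F)-\psi(\beta)-U_\beta(F)|\le\eps \]
for all $F$ in its domain and all $|\beta|\le B$. The function $\psi$ may not depend on $F$.
\end{definition}

We call $\Pi$ a projection without requiring it to be idempotent. There are three natural ways to measure the size of a representation of $\sD(0,H)$.
\begin{itemize}
\item \textbf{Fixed atoms.} $\Nf$ is the least $n$ for which some map $\Pi F=\sum_{i=1}^n(\int q_i\,dF)\delta_{z_i}$ is $\eps$-value-equivalent. Here $z_i\in\bR$, and the $q_i\ge0$ are continuous and sum to one.
\item \textbf{Moving atoms.} $\Nm$ is the least $n$ such that every $F$ has an approximation $G$ with at most $n$ atoms and $|U_\beta(G)-U_\beta(F)|\le\eps$ for all $|\beta|\le B$. There is no offset, and $G$ may depend on $F$ in any way.
\item \textbf{Any representation.} $\Na$ is the least $d$ for which there are a continuous map $\Gamma:\sD(0,H)\to\bR^d$ and an arbitrary decoder $D$ with $|D(\Gamma(F),\beta)-U_\beta(F)|\le\eps$ for all $F$ and all $|\beta|\le B$.
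\end{itemize}
Clearly $\Na\le\Nf$. Let $L\triangleq\log(H/\eps)$, $\lambda\triangleq\log(e/(B\eps))$ and $\ell\triangleq\log(eB\eps)$. Define
\[
\Phi(\eps,B,H)\triangleq
\begin{cases}
1+\dfrac{L}{\log(eL/(BH))}, & BH\le L\quad\text{(weak risk sensitivity)},\\[2ex]
\sqrt{BH\lambda}, & L<BH\le H/\eps\quad\text{(moderate)},\\[1ex]
\min\{\sqrt{\ell H/\eps},\,H/\eps\}, & B>1/\eps\quad\text{(strong)}.
\end{cases}
\]
The formulas agree up to constants at the two boundaries. Halving $\eps$ changes $\Phi$ by at most a constant factor.

\begin{theorem}[Optimal size]\label{thm:main}
For all $0<\eps\le H/3$ and $B\in(0,\infty]$,
\[ \Nf\asymp\Nm\asymp\Na\asymp\Phi(\eps,B,H). \]
\end{theorem}

\begin{theorem}[Exact constant]\label{thm:sharp}
If $\lambda\to\infty$ and $\lambda/(BH)\to0$, then each of $\Nf$, $\Na$ and $2\Nm$ equals
\[ \Big(\frac2\pi+o(1)\Big)\sqrt{BH\lambda}. \]
\end{theorem}

\begin{remark}
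In this regime the best error with $n$ coordinates is $B^{-1}\exp(-(\pi^2/4+o(1))\,n^2/(BH))$. A learned nonlinear encoder gains nothing, to leading order, over a linear projection onto a uniform grid. Linearity also lets us average projected samples without accumulating error.
\end{remark}

\begin{remark}
The entropic value at risk at level $\alpha$ is $\sup_{\beta<0}\{U_\beta(F)+\beta^{-1}\log(1/\alpha)\}$. Since $U_\beta$ is nondecreasing in $\beta$, restricting to $\beta\ge-B$ loses at most $B^{-1}\log(1/\alpha)$. Take $B=\eps^{-1}\log(1/\alpha_0)$ with $\alpha_0\le e^{-2}$. Then $\cO(\sqrt{(H/\eps)\log\log(1/\alpha_0)})$ atoms give every level $\alpha\ge\alpha_0$ within $2\eps$.
\end{remark}

Section~\ref{sec:ub} proves the upper bounds, and Section~\ref{sec:lb} proves the lower bounds.

\section{Spline Projection}\label{sec:ub}
\subsection{Construction}
Fix a spacing $\Delta>0$ and a list of real \emph{nodes} $\gamma_1,\dots,\gamma_m$, with $m\ge2$ and $\gamma_1=0$. Nodes may repeat and are counted with multiplicity. Let $Z_1,\dots,Z_m$ be independent, where $Z_j$ has density proportional to $e^{-\gamma_jz}$ on $[-\Delta/2,\Delta/2)$. The density $f$ of $Z\triangleq\sum_jZ_j$ is an exponential B-spline. It is continuous, positive on $(-m\Delta/2,m\Delta/2)$, and zero elsewhere. The \emph{spline projection} is
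\begin{equation}\label{eq:proj}
\Pi F\triangleq\sum_{i\in\bZ}\Big(\int\Delta f(i\Delta-x)\,dF(x)\Big)\delta_{i\Delta}.
\end{equation}
On $\sD(0,H)$ it uses a fixed set of
\begin{equation}\label{eq:count}
n\le H/\Delta+m+1
\end{equation}
atoms. For the nodes $(0,\beta)$ and $x\in[0,\Delta]$, we have $\Delta f(\Delta-x)=\mathbb P(Z_2\ge\Delta/2-x)=q(x)$. Thus \eqref{eq:proj} extends \eqref{eq:ber}, and the nodes $(0,0)$ give the categorical projection.

We want $\Pi\delta_x$ to behave like the law of $x+Z$. The discrepancy is measured by
\[ R(\beta,x)\triangleq\frac{E_\beta(\Pi\delta_x)}{e^{\beta x}\,\bE[e^{\beta Z}]}. \]
To bound it, set
\[ \omega\triangleq\frac{2\pi}{\Delta},\qquad b(\beta)\triangleq\prod_{j=1}^m\frac{|\beta-\gamma_j|}{\sqrt{(\beta-\gamma_j)^2+\omega^2}}. \]

\begin{lemma}[Projection error]\label{lem:alias}
For all real $\beta$ and $x$:\\
(a) $|\log R(\beta,x)|\le\Delta\min_j|\beta-\gamma_j|$.\\
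(b) If two nodes lie within $\omega$ of $\beta$ and $14b(\beta)\le1$, then $|\log R(\beta,x)|\le14b(\beta)$.
\end{lemma}
\begin{proof}
Let $f^\beta(z)=e^{\beta z}f(z)/\bE[e^{\beta Z}]$, so that $R(\beta,x)=\Delta\sum_if^\beta(i\Delta-x)$. Put $t_j=\beta-\gamma_j$. Then $f^\beta$ is the convolution of the densities $g_j(z)\propto e^{t_jz}$ on $[-\Delta/2,\Delta/2)$.

(a) Fix $j$, and let the law of $W$ be the convolution of the other densities. Then
\[ R(\beta,x)=\bE\Big[\sum_i\Delta g_j(i\Delta-x-W)\Big]. \]
Exactly one term of the sum is nonzero. It lies in $[e^{-|t_j|\Delta},e^{|t_j|\Delta}]$, because $\Delta g_j$ has average one on its support and varies there by a factor of at most $e^{|t_j|\Delta}$.

(b) The function $R(\beta,\cdot)$ is continuous and $\Delta$-periodic, with average one. Its $k$-th Fourier coefficient is the characteristic function of $f^\beta$ at $k\omega$. By direct integration, for $k\neq0$ this has modulus
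\[ \prod_j\frac{|t_j|}{\sqrt{t_j^2+k^2\omega^2}}. \]
Each factor is at most its value at $k=1$. If $|t_j|\le\omega$, it is at most $\sqrt2/|k|$ times that value. Hence $|R-1|\le b(\beta)\sum_{k\ne0}2/k^2\le7b(\beta)\le1/2$, and so $|\log R|\le2|R-1|\le14b(\beta)$.
\end{proof}

Part (a) gives $R(0,x)=1$, so $\Pi F$ is a probability distribution. We say that the nodes \emph{cover} $\beta$ if at least one of the following holds:
\begin{itemize}
\item $\Delta\min_j|\beta-\gamma_j|\le\eps|\beta|$;
\item two nodes lie within $\omega$ of $\beta$, and $14b(\beta)\le\eps|\beta|\le1$.
\end{itemize}
A covered point stays covered when nodes are added. We can therefore treat each scale of $\beta$ separately and merge the lists.

\begin{proposition}[Value equivalence]\label{prop:ve}
If the nodes cover every $|\beta|\le B$, then $\Pi$ is $\eps$-value-equivalent on all compactly supported distributions, with offset $\psi(\beta)=U_\beta(Z)$.
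\end{proposition}
\begin{proof}
By linearity, $E_\beta(\Pi F)=\bE[e^{\beta Z}]\int e^{\beta x}R(\beta,x)\,dF(x)$. Lemma~\ref{lem:alias} gives $|\log R|\le\eps|\beta|$. Take logarithms and divide by $\beta$. The case $\beta=0$ follows by continuity.
\end{proof}

\subsection{Placement of the Nodes}
For $\rho>0$ and integers $J\ge p\ge1$, consider the grid
\[ \mathcal G(\rho,p,J)\triangleq\{i\omega/p:\ i\in\bZ,\ |i|\le\rho p/\omega+J\}. \]
It has at most $2\rho p/\omega+2J+1$ points. If $|\beta|\le\rho$ and $j\le J$, the $j$-th grid point on either side of $\beta$ is within $j\omega/p$ of it. Any list containing this grid therefore has two nodes within $\omega$ of $\beta$, and satisfies
\begin{equation}\label{eq:grid}
b(\beta)\le\prod_{j=1}^J\Big(1+\frac{p^2}{j^2}\Big)^{-1}\le\min\Big\{2^{-p},\ \frac{\pi p}{\sinh(\pi p)}\,e^{p^2/J}\Big\}.
\end{equation}
The first term in the minimum uses only the factors with $j\le p$. The second uses Euler's product for $\sinh$ and $\sum_{j>J}j^{-2}\le1/J$.

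Define $I(B)\triangleq B\log(e/(B\eps))$ if $B\eps\le1$, and $I(B)\triangleq\eps^{-1}\log(eB\eps)$ otherwise.

\begin{lemma}[Number of nodes]\label{lem:nodes}
If $\Delta\ge\eps$ and $B<\infty$, then some list of $m\lesssim\Delta I(B)+\log(e\Delta/\eps)$ nodes covers $[-B,B]$.
\end{lemma}
\begin{proof}
Let $B_0=\min\{B,1/\eps\}$. We merge three lists.

\emph{Small parameters.} Take $m_0=4+\lceil\log_2(\Delta/\eps)\rceil$ copies of $0$. For $|\beta|\le\min\{\omega/2,B_0\}$,
\[ b(\beta)\le\frac{|\beta|}{\omega}\,2^{1-m_0}\le\frac{\eps|\beta|}{16\pi}, \]
so these points are covered.

\emph{Intermediate parameters.} For each integer $r\ge0$ with $\rho_r\triangleq2^{-r}B_0>\omega/2$, take $\mathcal G(\rho_r,p_r,p_r)$ with $p_r=\lceil\log_2(28/(\eps\rho_r))\rceil$. For $\rho_r/2<|\beta|\le\rho_r$, inequality \eqref{eq:grid} gives $14b(\beta)\le\eps\rho_r/2\le\eps|\beta|\le1$. These grids thus cover $\omega/2<|\beta|\le B_0$. Since $\rho_r/\omega>1/2$, their total size is at most
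\[ \sum_r\frac{8\rho_rp_r}{\omega}\lesssim\Delta B_0\log\frac{e}{B_0\eps}\le\Delta I(B). \]

\emph{Large parameters.} If $B>1/\eps$, take the points $\pm\eps^{-1}(1+\eps/\Delta)^j$, $j\ge0$, that lie in $[-B,B]$. Each $\beta$ with $1/\eps<|\beta|\le B$ is within $\eps|\beta|/\Delta$ of one of them, and so is covered. There are at most $2+4(\Delta/\eps)\log(B\eps)\lesssim\Delta I(B)$ such points.
\end{proof}

\subsection{From Fixed Atoms to Moving Atoms}
\begin{lemma}[Removing the offset]\label{lem:move}
Let the spline projection $\Pi$ be $\eps$-value-equivalent and use $n$ atoms on $\sD(0,H)$. Every $F\in\sD(0,H)$ has an approximation $G$ with $|U_\beta(G)-U_\beta(F)|\le2\eps$ for all $|\beta|\le B$. We can require either of the following:\\
(a) $G$ has at most $n$ atoms, all in the support of $F$;\\
(b) $G$ has at most $n/2+1$ atoms, all in $[0,H]$.
\end{lemma}
\begin{proof}
It suffices to achieve $\Pi G=\Pi F$, since both EntRMs are then within $\eps$ of $U_\beta(\Pi F)-\psi(\beta)$. The vector $\Pi F$ lies in the convex hull of the compact set $\{\Pi\delta_x:x\in\operatorname{supp}F\}$, whose affine dimension is at most $n-1$. Carath\'eodory's theorem gives (a). Part (b) is proved in Appendix~\ref{app:pf}.
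\end{proof}
For finitely supported $F$, the distribution in (a) is found by Gaussian elimination, removing one atom at a time.

\subsection{Upper Bounds in Theorems~\ref{thm:main} and~\ref{thm:sharp}}
We bound $\Nf$. The bounds on $\Na$ follow at once. Those on $\Nm$ follow from Lemma~\ref{lem:move} at accuracy $\eps/2$, using part (b) for the exact constant.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
\emph{Weak regime.} Put $y=L/(BH)\ge1$. Take $m=\max\{3,\lceil1+2L/\log(ey)\rceil\}$ copies of $0$, and $\Delta=H/m$. Since $\log u\le\sqrt u$,
\[ \frac\omega B=\frac{2\pi m}{BH}\ge\frac{4\pi y}{\log(ey)}\ge\sqrt{ey}. \]
For $|\beta|\le B$ it follows that
\[ b(\beta)\le\frac{|\beta|}{\omega}\Big(\frac B\omega\Big)^{m-1}\le\frac{|\beta|H}{2\pi m}\,e^{-L}\le\frac{\eps|\beta|}{14}. \]
Also $B\eps\le Le^{-L}<1$. So $[-B,B]$ is covered, and $n\le2m+1\lesssim\Phi$.

\emph{Other regimes, with $I(B)\le H/\eps^2$.} This includes the whole moderate regime, where $I(B)\le1/\eps$. Here $\Phi=\sqrt{HI(B)}\ge1$. Choose $\Delta=\sqrt{H/I(B)}\in[\eps,H]$. Lemma~\ref{lem:nodes} and \eqref{eq:count} give $n\lesssim\Phi+L$. In the strong regime, $L\le\sqrt{H/\eps}\le\Phi$. In the moderate regime, $L=\lambda-1+\log(BH)$ and $\lambda\le1+L\le2BH$, so again $L\lesssim\Phi$.

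\emph{Strong regime, with $I(B)>H/\eps^2$ or $B=\infty$.} Here $\Phi=H/\eps$. With $\Delta=\eps$, the nodes $(0,0)$ cover every $\beta$, and $n\le H/\eps+3$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:sharp}]
Fix $\alpha\in(0,1/2)$ and set
\[ \Delta=\pi\sqrt{\frac H{B\lambda}},\qquad p=\Big\lceil\frac{(1+2\alpha)\lambda}{\pi}\Big\rceil,\qquad J=\Big\lceil\frac p\alpha\Big\rceil,\qquad B'=Be^{-\alpha\lambda}. \]
Eventually $\Delta\ge\eps$. For the grid $\mathcal G(B,p,J)$, inequality \eqref{eq:grid} gives $-\log b(\beta)\ge(\pi-\alpha)p-\cO(\log p)$ on $[-B,B]$. Since $(1-\alpha/\pi)(1+2\alpha)>1+\alpha$, for large $\lambda$ we have
\[ 14b(\beta)\le e^{-(1+\alpha)\lambda}\le\eps B'. \]
The grid therefore covers $B'\le|\beta|\le B$. Because $\lambda=o(\sqrt{BH\lambda})$, its size is at most $(1+2\alpha+o(1))\sqrt{BH\lambda}/\pi$.

Lemma~\ref{lem:nodes} covers $[-B',B']$ with a further
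\[ \cO\big(e^{-\alpha\lambda}\sqrt{BH\lambda}+\lambda+\log(BH)\big)=o(\sqrt{BH\lambda}) \]
nodes. Finally, $H/\Delta=\sqrt{BH\lambda}/\pi$. Apply \eqref{eq:count} and let $\alpha\to0$.
\end{proof}

\section{DRL with Spline Representation}
\subsection{Distributional Dynamic Programming}
Starting from $\nu_{H+1}=\delta_0$, consider the recursion
\begin{equation}\label{eq:dp}
\eta_h(s,a)=\Pi[\cT_h\nu_{h+1}](s,a),\qquad\nu_h(s)=\eta_h(s,\pi_h(s)).
\end{equation}
We allow two choices of $\Pi$. One is the linear projection \eqref{eq:proj}. The other is the map $F\mapsto G$ of Lemma~\ref{lem:move}(a), which we denote by $\Pi^\circ$. It has zero offset and never enlarges the support.

\begin{theorem}[Planning]\label{thm:dp}
Let $\eps\le1/3$, and let $\Pi$ be $(\eps/H)$-value-equivalent with offset $\psi$. For every policy $\pi$, every state $s$ and every $|\beta|\le B$,
\[ |U_\beta(\nu_1(s))-H\psi(\beta)-V^\pi_{1,\beta}(s)|\le\eps. \]
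If $\pi_h(s)\in\arg\max_aU_{\beta_0}(\eta_h(s,a))$ for some $|\beta_0|\le B$, then $\pi$ is $2\eps$-optimal for $U_{\beta_0}$. It suffices to keep $\cO(\Phi(\eps/H,B,H))$ atoms per distribution with $\Pi^\circ$, or $\cO(H\,\Phi(\eps/H,B,1))$ fixed atoms with \eqref{eq:proj}.
\end{theorem}

\begin{remark}
In every regime $\Phi\lesssim\sqrt{BHL}+L$. The two counts are thus $\cO(\sqrt{BHL}+L)$ and $\cO(H\sqrt{BL}+HL)$, both logarithmic in $1/\eps$. If also $\eps\le1/(BH)$, then dividing $\eps$ by $H$ at most doubles $L$ and $\lambda$. The recursion with $\Pi^\circ$ then keeps $\cO(\Phi(\eps,B,H))$ atoms, which is the order needed just to store one distribution.
\end{remark}

\begin{proof}
By Fact~\ref{fct:basic}(a), a backup preserves a common offset and does not increase the largest error. Each projection adds $\psi(\beta)$ and an error of at most $\eps/H$. Backward induction gives
\[ |U_\beta(\nu_h(s))-(H+1-h)\psi(\beta)-V^\pi_{h,\beta}(s)|\le(H+1-h)\eps/H. \]
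Maximizing over actions also preserves offsets and does not increase errors. So for the greedy policy, the same bound holds at $\beta_0$ with $V^*$ in place of $V^\pi$. This proves $2\eps$-optimality.

The count for $\Pi^\circ$ follows from Section~\ref{sec:ub}. For \eqref{eq:proj}, use the spline built there for range $1$ and accuracy $\eps/H$. It satisfies $1/\Delta+m\lesssim\Phi(\eps/H,B,1)$, and by Proposition~\ref{prop:ve} it is accurate on every compact range. Each step widens the common support interval by at most $1+m\Delta$. Hence at most $H(1/\Delta+m)+1$ grid points are used.
\end{proof}

\subsection{Optimistic Learning}
The representation is compatible with the distributional optimism of \citet{keramati} and \citet{ll}. Let $B<\infty$, and consider $K$ episodes with $T=KH\ge3$. At the start of episode $t$, an initial state $s_1^t$ and a parameter $|\beta_t|\le B$ are revealed. Both may depend on the past.

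Let $N_h^t$ be the visit counts and $\hat\cT_h^t$ the Bellman operator of the empirical kernel $\hat P^t_h$, which is arbitrary at unvisited pairs. Set $\iota=\log(4SAT/\delta)$ and $c_h^t=\sqrt{2S\iota/(N_h^t\vee1)}$. At step $h$, the optimism operator $\mathrm O_c$ replaces $F(x)$ by $\max\{F(x)-c,0\}$ for $x<H+1-h$.

The algorithm \texttt{RODI-Spline} uses $\Pi^\circ$ with accuracy $1/T$. From $\nu^t_{H+1}=\delta_0$ it computes
\begin{gather*}
\eta_h^t(s,a)=\Pi^\circ\,\mathrm O_{c_h^t(s,a)}[\hat\cT^t_h\nu^t_{h+1}](s,a),\\
\pi_h^t(s)\in\arg\max_aU_{\beta_t}(\eta_h^t(s,a)),\qquad\nu_h^t(s)=\eta_h^t(s,\pi_h^t(s)),
\end{gather*}
and then plays $\pi^t$. It keeps $\cO(\sqrt{BH\log T}+\log T)$ atoms per distribution.

\begin{theorem}[Regret and uniform risk estimates]\label{thm:regret}
Let $C_B=(e^{BH}-1)/B$. With probability at least $1-\delta$, both
\[ \sum_{t=1}^K\big(V^*_{1,\beta_t}-V^{\pi^t}_{1,\beta_t}\big)(s_1^t)
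\quad\text{and}\quad
\sum_{t=1}^K\sup_{|\beta|\le B}\big|U_\beta(\nu_1^t(s_1^t))-V^{\pi^t}_{1,\beta}(s_1^t)\big| \]
are $\cO(C_BH\sqrt{S^2AK\iota})$.
\end{theorem}

\begin{remark}
The regret rate is that of \citet{ll}, and the proof adapts theirs. The addition is the second sum: the compressed iterate estimates the risk of the played policy at every parameter. Their uncompressed iterate can have $S^{H-1}$ atoms, and their Bernoulli iterate tracks one parameter.
\end{remark}

\begin{proof}
After $N$ samples, $\mathbb P(\|\hat P-P\|_1\ge x)\le2^Se^{-Nx^2/2}$ \citep{weissman}. Take a union bound over $(s,a,h)$ and $N\le K$. With probability at least $1-\delta/2$, we get $\|\hat P_h^t-P_h\|_1\le c_h^t$ at all visited pairs. At unvisited pairs $c_h^t\ge1$. On this event, $\mathrm O_{c_h^t}[\hat\cT_h^t\nu_{h+1}^t]$ stochastically dominates $[\cT_h\nu^t_{h+1}]$, and their CDFs differ by at most $\xi_h^t\triangleq\min\{1,2c_h^t\}$.

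Fix $t$ and omit the initial state. By dominance and Fact~\ref{fct:basic}(a), induction gives
\begin{equation}\label{eq:opt}
U_\beta(\nu_1^t)\ge V^{\pi^t}_{1,\beta}-1/K\quad(|\beta|\le B),\qquad U_{\beta_t}(\nu_1^t)\ge V^*_{1,\beta_t}-1/K.
\end{equation}
For the reverse inequality, fix $\beta\ne0$. Put $\sigma=\operatorname{sign}\beta$, $W_h=E_\beta(\nu_h^t)$ and $W^\pi=\exp(\beta V_{1,\beta}^{\pi^t})$. By Fact~\ref{fct:basic}(b), at the actions of $\pi^t$,
\[ \sigma W_h\le e^{\beta/T}\big(\sigma e^{\beta r_h}P_hW_{h+1}+|e^{\beta(H+1-h)}-1|\,\xi_h^t\big). \]
Let $\Xi_t$ be the conditional expectation of $\sum_h\xi_h^t(s_h^t,a_h^t)$ at the start of episode $t$. Unrolling gives
\begin{align*}
e^{-\beta/K}W_1&\le W^\pi+(e^{\beta H}-1)\Xi_t&&(\beta>0),\\
e^{\beta/K}W^\pi&\le W_1+(1-e^{\beta H})\Xi_t&&(\beta<0).
\end{align*}
Use $W^\pi\ge1$ in the first case and $W_1\ge e^{\beta H}$ in the second. Taking logarithms,
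\begin{equation}\label{eq:width}
U_\beta(\nu_1^t)\le V^{\pi^t}_{1,\beta}+1/K+C_B\Xi_t,
\end{equation}
and this extends to $\beta=0$ by continuity.

The Cauchy--Schwarz inequality gives $\sum_t(N_h^t(s_h^t,a_h^t)\vee1)^{-1/2}\le3\sqrt{SAK}$ for each $h$. By Azuma's inequality, with probability at least $1-\delta/2$,
\[ \sum_t\Xi_t\le6H\sqrt{2S^2AK\iota}+H\sqrt{2K\iota}. \]
Summing \eqref{eq:opt} and \eqref{eq:width} over $t$ proves both claims.
\end{proof}

\section{Lower Bound}\label{sec:lb}
We construct families of distributions whose EntRMs at many parameters can be moved independently.

\begin{definition}
A \emph{$k$-cube} consists of parameters $\beta_1<\dots<\beta_k$ in $[-B,B]$, thresholds $u_1,\dots,u_k$, and a continuous family $F_\theta\in\sD(0,H)$ indexed by $\theta\in[-1,1]^k$, such that
\[ \theta_i\,(U_{\beta_i}(F_\theta)-u_i)>\eps\quad\text{whenever }|\theta_i|=1. \]
\end{definition}

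\begin{lemma}\label{lem:cube}
If a $k$-cube exists, then $\Na\ge k$ and $\Nm\ge k/2$.
\end{lemma}
\begin{proof}
Let $\Gamma$ be continuous with values in $\bR^d$, where $d<k$. The Borsuk--Ulam theorem gives a point $\theta$ on the boundary of the cube with $\Gamma(F_\theta)=\Gamma(F_{-\theta})$. Some coordinate has $|\theta_i|=1$, so the two EntRMs at $\beta_i$ differ by more than $2\eps$. No decoder is accurate for both.

Next take $\theta_i=(-1)^i$. Let $G$ and $G'$ be $\eps$-accurate approximations of $F_\theta$ and $F_{-\theta}$ with at most $n$ atoms each. The function $U_\beta(G)-U_\beta(G')$ alternates in sign along $\beta_1,\dots,\beta_k$, so it has at least $k-1$ zeros. Each is a zero of $E_\beta(G)-E_\beta(G')$, a nonzero exponential sum with at most $2n$ terms. By Rolle's theorem such a sum has at most $2n-1$ real zeros. Hence $k\le2n$.
\end{proof}

\begin{remark}
The $2^k$ vertices need distinct codes, so even a discontinuous encoder needs $k$ bits. The cubes below are supported on $k+1$ points and arise in MDPs with $k+1$ states and horizon $H+1$. The first transition draws $x$, and each later step pays $x/H$.
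\end{remark}

\subsection{Weak and Moderate Risk Sensitivity}
The hard family is a perturbed discrete Gaussian. For even $k\ge2$, let $\tau=2BH/k^2$ and
\[ M_{ij}\triangleq e^{-\tau(i-j)^2/2}\quad(0\le i,j\le k),\qquad\kappa\triangleq\norm M_\infty\norm{M^{-1}}_\infty. \]

\begin{lemma}[Condition number]\label{lem:cond}
The matrix $M$ is invertible, and
\begin{align}
\log\kappa&\le\frac{\pi^2k^2}{4BH}+2\log\Big(1+\frac{2k^2}{BH}\Big)\le\frac{7k^2}{BH},\label{eq:k1}\\
\log\kappa&\le9k\log\Big(e+\frac k{BH}\Big).\label{eq:k2}
\end{align}
\end{lemma}
The proof is in Appendix~\ref{app:pf}.

\begin{lemma}\label{lem:gauss}
If $2B\eps\kappa\le1$, then a $k$-cube exists.
\end{lemma}
\begin{proof}
For $0\le i,j\le k$, put $\beta_i=-B+2Bi/k$ and $x_j=jH/k$. Let $F_0=\sum_jw_j\delta_{x_j}$ with $w_j\propto e^{Bx_j-\tau j^2/2}$. Then
\[ w_je^{\beta_ix_j}=C_iM_{ij} \]
for constants $C_i>0$. Index the coordinates of $\theta$ by $i\ne k/2$, and set $\theta_{k/2}=0$. Let $v$ solve
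\[ (Mv)_i=2B\eps\,\theta_i\operatorname{sign}(\beta_i)\sum_jM_{ij}\qquad(0\le i\le k). \]
Since $\norm v_\infty\le2B\eps\kappa\le1$, the measure $F_\theta\triangleq\sum_jw_j(1+v_j)\delta_{x_j}$ is nonnegative. It depends continuously on $\theta$, and
\[ E_{\beta_i}(F_\theta)=\big(1+2B\eps\,\theta_i\operatorname{sign}\beta_i\big)E_{\beta_i}(F_0). \]
At $i=k/2$ we have $\beta_i=0$, so $F_\theta$ has mass one. Now suppose $|\theta_i|=1$. We have $2B\eps\le1$, and $|\log(1\pm x)|>x/2$ for $0<x\le1$. Hence $U_{\beta_i}(F_\theta)-U_{\beta_i}(F_0)$ has the sign of $\theta_i$ and modulus greater than $\eps$. Take $u_i=U_{\beta_i}(F_0)$.
\end{proof}

\subsection{Strong Risk Sensitivity}
Here we arrange for a different atom to dominate at each parameter.

\begin{lemma}\label{lem:trop}
If $1/\eps\le B<\infty$, a $k$-cube exists for every positive integer
\[ k\le\min\Big\{\frac H{44\eps},\ \sqrt{\frac{\ell H}{44\eps}}\Big\}. \]
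\end{lemma}
\begin{proof}
Put $\beta_i=e^{i\ell/k}/(e\eps)$ for $0\le i\le k$, so that $\beta_k=B$ and $\eps\beta_i\ge1/e$. Let $d=H/k$ and $\theta_0=0$. Define
\[ \varphi_j(\beta)=\beta jd-d\sum_{l=1}^j\frac{\beta_{l-1}+\beta_l}2+4\eps\beta_j\theta_j,\qquad F_\theta\propto\sum_{j=0}^ke^{\varphi_j(0)}\delta_{jd}. \]
The increment $\varphi_j(\beta)-\varphi_{j-1}(\beta)$ is within $8\eps\beta_j$ of $d\,(\beta-(\beta_{j-1}+\beta_j)/2)$. By the assumption on $k$,
\[ \frac{d(\beta_j-\beta_{j-1})}2=\frac{d\beta_j(1-e^{-\ell/k})}{2}\ge\frac{d\beta_j}4\min\Big\{1,\frac\ell k\Big\}\ge11\eps\beta_j. \]
Since $3\eps\beta_j>1$, the increment is at least $1$ for $\beta\ge\beta_j$ and at most $-1$ for $\beta\le\beta_{j-1}$.

Summing geometric series and using $1+2/(e-1)<e$, we obtain
\[ 0\le\log\sum_je^{\varphi_j(\beta_i)}-\varphi_i(\beta_i)\le1,\qquad0\le\log\sum_je^{\varphi_j(0)}\le1. \]
Thus $U_{\beta_i}(F_\theta)$ is within $1/\beta_i<3\eps$ of $\varphi_i(\beta_i)/\beta_i$. The latter equals $u_i+4\eps\theta_i$ for a number $u_i$ that does not depend on $\theta$. This is the required cube.
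\end{proof}

\subsection{Lower Bounds in Theorems~\ref{thm:main} and~\ref{thm:sharp}}
\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
All three sizes are at least one, because $\eps\le H/3$. We may therefore assume that $\Phi$ exceeds a large constant. By Lemma~\ref{lem:cube}, it suffices to find a $k$-cube with $k\gtrsim\Phi$.

\emph{Weak regime.} Put $y=L/(BH)\ge1$, and take the largest even $k\le L/(72\log(ey))$. Then $k/(BH)\le y$ and $\log(e+y)\le2\log(ey)$. By \eqref{eq:k2},
\[ \log\kappa\le L/4\le L-\log(2L)\le\log\frac1{2B\eps}, \]
so Lemma~\ref{lem:gauss} applies.

\emph{Moderate regime.} If $\lambda\ge4$, take the largest even $k\le\sqrt{BH\lambda/14}$. By \eqref{eq:k1},
\[ \log\kappa\le\lambda/2\le\lambda-\log(2e)=\log\frac1{2B\eps}, \]
so Lemma~\ref{lem:gauss} applies. If $\lambda<4$, apply Lemma~\ref{lem:trop} with accuracy $1/B\ge\eps$. The result is also a cube for $\eps$, and it has $k\gtrsim\sqrt{BH}\gtrsim\Phi$.

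\emph{Strong regime.} Apply Lemma~\ref{lem:trop}. If $B=\infty$, first replace it by a finite value with $\ell\ge H/\eps$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:sharp}]
Fix $\alpha\in(0,1)$, and take the largest even $k\le(1-\alpha)\frac2\pi\sqrt{BH\lambda}$. By \eqref{eq:k1}, $\log\kappa\le(1-\alpha)^2\lambda+2\log(1+\lambda)$. This is eventually below $\lambda-\log(2e)$. Apply Lemmas~\ref{lem:gauss} and~\ref{lem:cube}, and let $\alpha\to0$.
\end{proof}

\section{Discussion}
\subsection{Comparison with Standard Representations}
By \emph{Bellman-closed linear statistics} we mean the integrals $\int\phi\,dF$, where $\phi$ ranges over a finite-dimensional, translation-invariant space $\mathcal V$ of continuous real functions containing the constants. This class includes moments, characteristic functions at fixed frequencies, and the values $E_\beta$ at fixed parameters.

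\begin{proposition}\label{prop:sep}
Let $B\eps\le1$. Suppose that a representation gives $U_\beta(F)$ within $\eps$ for all $F\in\sD(0,H)$ and all $|\beta|\le B$.\\
(a) If it is a distribution on $n$ fixed points, read without offset, then $n\ge\frac H4\sqrt{B/\eps}$.\\
(b) If it is a distribution with $n$ equally weighted atoms, read without offset, then $n\ge e^{BH/4}/(2e)$.\\
(c) If it consists of Bellman-closed linear statistics with $\dim\mathcal V=d$, read by any decoder, then $2d(1+\log d)\log(16d^2)>BH$.
\end{proposition}
\begin{proof}
(a) Let $X$ have the law that represents $\delta_x$. Accuracy at $\beta=\pm B$ gives
\[ 1+\tfrac12B^2\,\bE[(X-x)^2]\le\bE[\cosh(B(X-x))]\le e^{B\eps}\le1+2B\eps. \]
So every $x\in[0,H]$ is within $2\sqrt{\eps/B}$ of one of the $n$ points.

(b) Let $F=(1-p)\delta_0+p\delta_H$ with $p=e^{-BH/2}$. Then $U_B(F)\ge H/2$ and $U_{B/2}(F)\le(2/B)\log2$. The representation $G$ must have an atom at or above $H/2-\eps$. Hence
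\[ H/2-\eps-\frac2B\log n\le U_{B/2}(G)\le\frac2B\log2+\eps, \]
which gives the claim. Part (c) is proved in Appendix~\ref{app:pf}.
\end{proof}

\subsection{Distributional Perspective}
Part (a) shows that the offset is essential for fixed atoms. Allowing it turns a polynomial dependence on $1/\eps$ into a logarithmic one.

Part (c) addresses the obvious alternative, which is to run the Bernoulli representation separately for each parameter on a fixed grid. However the grid is chosen and the values are interpolated, this needs $\Omega(BH/\log^2(BH))$ copies. A single distribution needs $\cO(\sqrt{BH\lambda})$ atoms in the moderate regime. For one parameter, a distribution offers no saving over a scalar value. For a range of parameters, the saving is almost quadratic when $\lambda$ is polylogarithmic in $BH$.

\section{Closing Remarks}
We have determined how large a representation must be to preserve the EntRM over a range of risk parameters. Higher-order versions of the Bernoulli projection are optimal among all continuous representations, and they can be used in planning and learning.

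Several questions remain. The exact constant is known only in the regime of Theorem~\ref{thm:sharp}. In Theorem~\ref{thm:dp}, the linear recursion loses a factor $\sqrt H$ in the leading term against the moving-atom recursion, and we do not know whether this is necessary. Our upper bounds count real numbers, and we have not studied finite precision or empirical performance.

\appendix
\section{Table of Notation}\label{app:not}
\begin{center}
\begin{tabular}{ll}
\hline Symbol & Explanation\\ \hline
$B,\ \eps$ & range of risk parameters, and accuracy\\
$L,\ \lambda,\ \ell$ & $\log(H/\eps)$, $\log(e/(B\eps))$, $\log(eB\eps)$\\
$\Nf,\ \Nm,\ \Na$ & sizes for fixed atoms, moving atoms, any continuous encoder\\
$\Delta,\ \omega$ & grid spacing, and $2\pi/\Delta$\\
$\gamma_j,\ f,\ Z$ & nodes, spline density, and noise with that density\\
$\Pi,\ \Pi^\circ,\ \psi$ & spline projection, its moving-atom version, and offset\\
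$R(\beta,x),\ b(\beta)$ & multiplicative error, and the product that bounds it\\ \hline
\end{tabular}
\end{center}

\section{Missing Proofs}\label{app:pf}
\subsection{Proof of Lemma~\ref{lem:move}(b)}
We use two classical results.
\begin{fact}[\citealp{karlin}, Chapter 5]\label{fct:vd}
If a nonzero continuous function with compact support has at most $r$ sign changes, then its convolution with a Gaussian density has at most $r$ real zeros.
\end{fact}
\begin{fact}[\citealp{ks}, Chapter II]\label{fct:ks}
Let $u_1,\dots,u_n$ be continuous on $[0,H]$, and suppose that every nontrivial linear combination has at most $n-1$ zeros there. For every finite positive measure on $[0,H]$, some positive measure on $[0,H]$ with at most $n/2+1$ atoms gives the same integral to each $u_i$.
\end{fact}

\begin{proof}
Let $u_i(x)=\Delta f(i\Delta-x)$, for the $n$ consecutive indices used on $\sD(0,H)$. These functions are linearly independent on $\bR$, since their supports have distinct left endpoints. We claim that a nontrivial combination has at most $n-1$ sign changes.

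Let $f_r$ be the density of $Z_1+\dots+Z_r$. For $r\ge2$, outside a finite set, $f_r'+\gamma_rf_r$ is a linear combination of $f_{r-1}(\cdot\pm\Delta/2)$. So if $v\ne0$ is a combination of $N$ consecutive $\Delta$-translates of $f_r$, then $v'+\gamma_rv$ is a combination of $N+1$ consecutive translates of $f_{r-1}$. It has at least one more sign change than $v$, by Rolle's theorem applied to the compactly supported function $e^{\gamma_rz}v(z)$.

After $m-1$ such steps we reach a combination of $n+m-1$ translates of $f_1$. Their supports do not overlap, so it has at most $n+m-2$ sign changes. The claim follows.

Let $u_i^\sigma$ be the convolution of $u_i$ with a centered Gaussian density of variance $\sigma^2$. By Facts~\ref{fct:vd} and~\ref{fct:ks}, some positive measure $G_\sigma$ with at most $n/2+1$ atoms in $[0,H]$ satisfies $\int u_i^\sigma dG_\sigma=\int u_i^\sigma dF$ for all $i$. As $\sigma\to0$, we have $u_i^\sigma\to u_i$ uniformly. Since $\sum_iu_i=1$ on $[0,H]$, the mass of $G_\sigma$ tends to one. Any weak limit point $G$ has at most $n/2+1$ atoms and satisfies $\Pi G=\Pi F$.
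\end{proof}

\subsection{Proof of Lemma~\ref{lem:cond}}
\begin{proof}
Put $q=e^{-\tau}$ and $Q=\prod_{l=1}^k(1-q^l)$. We first show that
\begin{equation}\label{eq:inv}
|(M^{-1})_{ji}|\le Q^{-3}q^{|i-j|/2}.
\end{equation}
Write $M_{ij}=q^{i^2/2}V_{ij}\,q^{j^2/2}$, where $V_{ij}=(q^{-j})^i$ is an invertible Vandermonde matrix. The entry $(V^{-1})_{ji}$ is the coefficient of $y^i$ in the Lagrange polynomial
\[ \prod_{0\le l\le k,\ l\ne j}\frac{1-yq^l}{1-q^{l-j}}. \]
The denominator has modulus
\[ q^{-j(j+1)/2}\prod_{r=1}^j(1-q^r)\prod_{r=1}^{k-j}(1-q^r)\ge q^{-j(j+1)/2}Q^2. \]
For the numerator, list $\{0,\dots,k\}\setminus\{j\}$ as $l_0<\dots<l_{k-1}$. Every subset of size $i$ has the form $\{l_{r+p_r}:0\le r<i\}$ with $0\le p_0\le\dots\le p_{i-1}$, and $l_{r+p_r}\ge l_r+p_r$. So the coefficient of $y^i$ in the numerator has modulus at most
\[ q^{l_0+\dots+l_{i-1}}\sum_{0\le p_0\le\dots\le p_{i-1}}q^{p_0+\dots+p_{i-1}}
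=\frac{q^{i(i-1)/2+(i-j)^+}}{\prod_{r=1}^i(1-q^r)}\le\frac{q^{i(i-1)/2+(i-j)^+}}{Q}. \]
Collecting the powers of $q$ gives the exponent
\[ -\frac{i^2+j^2}2+\frac{j(j+1)}2+\frac{i(i-1)}2+(i-j)^+=\frac{|i-j|}2, \]
which proves \eqref{eq:inv}.

We also have $M_{ij}\le q^{|i-j|/2}$ and $\sum_{l\in\bZ}q^{|l|/2}=\coth(\tau/4)\le1+4/\tau$. Therefore
\[ \log\kappa\le-3\log Q+2\log\Big(1+\frac{2k^2}{BH}\Big). \]
Comparison with an integral gives $-\log Q\le\int_0^\infty-\log(1-e^{-\tau x})\,dx=\pi^2/(6\tau)$. This proves \eqref{eq:k1}.

For \eqref{eq:k2}, let $g=\log(e+k/(BH))\ge1$. We have
\[ \frac1{1-q^l}\le1+\frac1{l\tau}\le\frac kl\Big(1+\frac k{2BH}\Big). \]
Since $k^k/k!\le e^k$, it follows that $-\log Q\le k+kg\le2kg$. Moreover, $2\log(1+2k^2/(BH))\le2\log(2k)+2g\le3kg$. Together these give $\log\kappa\le9kg$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sep}(c)}
\begin{fact}[\citealp{anselone}]\label{fct:exp}
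The complex span of a $d$-dimensional translation-invariant space of continuous functions on $\bR$ is described by a multiset $\zeta_1,\dots,\zeta_d\in\mathbb C$. It is spanned by the functions $x^pe^{\zeta x}$, where $p\ge0$ is less than the multiplicity of $\zeta$.
\end{fact}

\begin{proof}
Suppose that $2d(1+\log d)\log(16d^2)\le BH$, and put $\rho=B/(2d)$. We first find $\beta\in[-B,B]$ such that, after reordering,
\begin{equation}\label{eq:gap}
|\operatorname{Re}\zeta_j-\beta|\ge j\rho\qquad(1\le j\le d).
\end{equation}
If there were none, each $\beta$ would be the center of an open interval of length $2j\rho$ containing at least $j$ of the real parts, for some $j$. A minimal finite subcover of $[-B,B]$ contains each point at most twice. Its total length would be at most $4\rho d=2B$, which is impossible for an open cover. So \eqref{eq:gap} holds for some $\beta$. This $\beta$ is nonzero because $0$ is one of the $\zeta_j$.

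Let $t_j=\zeta_j-\beta$ and $s_j=\log(16j^2)/\operatorname{Re}t_j$. Let $\mu$ be the convolution of the complex measures $\delta_0-e^{-t_js_j}\delta_{s_j}$, $1\le j\le d$. Its transform is
\[ \int e^{tx}d\mu(x)=\prod_j\big(1-e^{(t-t_j)s_j}\big), \]
which vanishes at each $t_j$ to at least its multiplicity. By Fact~\ref{fct:exp}, the measure $e^{-\beta x}d\mu(x)$ annihilates $\mathcal V$, and so does its real part. By \eqref{eq:gap}, the support of $\mu$ lies in an interval of length
\[ \sum_j|s_j|\le\frac{2d}B(1+\log d)\log(16d^2)\le H. \]

The total variation of $\mu-\delta_0$ is at most $\prod_j(1+1/(16j^2))-1\le e^{\pi^2/96}-1<1/9$. Thus, in the Jordan decomposition $\operatorname{Re}\mu=\mu^+-\mu^-$, the mass of $\mu^+$ exceeds $8/9$ and that of $\mu^-$ is below $1/9$.

The measures $e^{-\beta x}d\mu^\pm(x)$ agree on $\mathcal V$, and in particular have the same mass. Normalize them and translate both by the same amount into $[0,H]$. The resulting distributions $F^\pm$ have identical statistics, while $E_\beta(F^+)/E_\beta(F^-)>8>e^2$. Hence $|U_\beta(F^+)-U_\beta(F^-)|>2/B\ge2\eps$, a contradiction.
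\end{proof}

\end{document}
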